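\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\begin{center}\LARGE\bf
The maximal angle between copositive matrices with a bounded number of negative entries
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip
\begin{quote}{\bf Abstract}.
In 2025, Gourion showed that two copositive matrices of order 3 make an angle of at most $3\pi/4$, by distinguishing cases according to their numbers of negative entries. We study these cases in every order $n$. Suppose that the two matrices have at most $a$ and at most $b$ negative entries above the diagonal, where $a\geq b$ and $a\geq1$. We show that the bound $3\pi/4$ holds in all orders if and only if $a\leq3$ and $b\leq2$. For $a\leq n(n-1)/2$, we show that the maximal angle falls short of $\pi$ by at least
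$\frac1{20}(\min\{a^{1/7},n^{1/4}\}+b^{1/4})^{-1/2}$.
This is sharp up to an absolute constant if $b\leq\min\{a^{4/7},n\}$, and up to a factor $O(\sqrt{\log(b+2)})$ in general. It follows that, for large $n$, both matrices of every antipodal pair of the copositive cone have $\Omega(n^2/\log^4n)$ negative entries.
\end{quote}
\begin{quote}{\bf Mathematics Subject Classification.} 15B48, 52A40, 90C26.\end{quote}
\begin{quote}{\bf Key words.} Copositive cone, Maximal angle, Antipodal pair, Sign pattern.\end{quote}

\section{Introduction}

Let $\mathcal S_n$ be the space of real symmetric matrices of order $n$, equipped with $\langle A,B\rangle=\Tr AB$ and with the Frobenius norm $\|\cdot\|$. We write $\mathcal P_n$ for the positive semidefinite cone, $\mathcal N_n$ for the cone of entrywise nonnegative matrices, and $\mathcal C_n$ for the cone of copositive matrices, that is, of those $A$ with $x^TAx\geq0$ for all $x\geq0$. The largest angle between two nonzero elements of $\mathcal C_n$ is denoted by $\theta_n$, and a pair of unit matrices attaining it is called antipodal. The largest angle between an element of $\mathcal P_n$ and an element of $\mathcal N_n$ is denoted by $\gamma_n$.

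The problem of computing $\theta_n$ is due to Hiriart-Urruty and Seeger \cite{HiSe}, who found $\theta_2=3\pi/4$. Goldberg and Shaked-Monderer \cite{GoSh} proved that $\gamma_3=\gamma_4=3\pi/4<\gamma_5$ and that $\gamma_n\to\pi$. They asked whether $\theta_n=\gamma_n$ for all $n$. The value of $\gamma_5$ was found by Q.~Zhang \cite{QZh}, and numerical results in higher orders are given in \cite{BaGiSo,OlSeSo}. Gourion \cite{Go} proved that $\theta_3=3\pi/4$ and that every antipodal pair of order 3 consists of a positive semidefinite matrix and a nonnegative matrix. His proof goes through the cases $(a,b)$ with $a+b\leq3$, where $a$ and $b$ count the negative entries of the two matrices above the diagonal.

We ask how far these two conclusions extend when $a$, $b$ and $n$ are arbitrary. For $n\geq2$ and integers $a\geq b\geq0$ with $a\geq1$, put
\begin{equation}
\theta_n(a,b):=\max\ \arccos\langle A,B\rangle,
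\end{equation}
where $A,B\in\mathcal C_n$ have norm 1 and have at most $a$ and at most $b$ negative entries above the diagonal, respectively. We find all the cases in which the bound $3\pi/4$ holds in every order (Theorem \ref{exact}). In particular, it holds in the case $(3,2)$ and fails in the case $(3,3)$. We then estimate $\pi-\theta_n(a,b)$ in all cases, to within a factor $O(\sqrt{\log(b+2)})$ (Theorem \ref{rate}). The estimate shows that in large orders no antipodal pair contains a nonnegative matrix.

The closest earlier estimates that we know concern graphs. The results of S.~Zhang on square energies \cite[Theorem 1.13 and Corollary 1.17]{SZh} can be read as follows. The angle between a positive semidefinite matrix and the adjacency matrix of a graph with $n$ vertices and $a$ edges falls short of $\pi$ by $\Omega(n^{-1/8})$ and by $\Omega(a^{-1/14}(\log\log a)^{-4/3})$. The case $b=0$ of Theorem \ref{rate} contains these estimates and extends them to a copositive matrix and an arbitrary nonnegative matrix. Our use of cubic traces is inspired by the triangle counting in \cite{RaSuTo,SZh}. The spectral decomposition used there does not describe the copositive cone, and we work with nonnegative test vectors instead.

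Section 2 collects the preliminary results. Section 3 deals with the bound $3\pi/4$, Section 4 with the general case, and Section 5 with what remains open.

\section{Preliminaries}
\subsection{Copositive matrices}

Inequalities between matrices or vectors are entrywise. We write $A^+=\max(A,0)$ and $A^-=\max(-A,0)$, also entrywise. The principal submatrix of $A$ on an index set $V$ is $A[V]$, and $|x|$ is the Euclidean norm of a vector $x$. The \emph{negative graph} $G(A)$ has vertices $1,\dots,n$ and an edge $ij$ whenever $a_{ij}<0$.

Copositivity passes to principal submatrices, and it is preserved by adding an element of $\mathcal P_n$ or $\mathcal N_n$. Also $\mathcal C_n\cap(-\mathcal C_n)=\{0\}$. We need three known results.

\begin{proposition}\label{known}\
\begin{itemize}
\item[(i)] {\rm\cite{Di}} For $n\leq4$, $\mathcal C_n=\mathcal P_n+\mathcal N_n$.
\item[(ii)] {\rm\cite[Theorem 8]{GoSh}} For $n\leq4$, $P\in\mathcal P_n$ and $N\in\mathcal N_n$, we have $\langle P,N\rangle\geq-\|P\|\|N\|/\sqrt2$.
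\item[(iii)] {\rm\cite[Sections 4 and 5]{GoSh}} For each prime power $q$ there is a graph on $(q+1)(q^3+1)$ vertices, regular of degree $q(q^2+1)$, whose adjacency matrix makes the angle $\arccos(-\sqrt{q^2+1}/(q+1))$ with some positive semidefinite matrix.
\end{itemize}
\end{proposition}

\subsection{Maximal angle}

Put $f(x,y)=x^2+y^2+2\sqrt2\,xy$ and $\varphi(x)=x|x|$, and define
\[
Q(A,B)=\sum_{i,j}f(a_{ij},b_{ij})=\|A\|^2+\|B\|^2+2\sqrt2\langle A,B\rangle,
\qquad \Phi(A)=\sum_{i,j}\varphi(a_{ij}).
\]
Two nonzero matrices of equal norm make an angle of at most $3\pi/4$ exactly when $Q(A,B)\geq0$.

\begin{lemma}\label{four}
Let $n\leq4$. Then $Q(A,B)\geq0$ and $\Phi(A)\geq0$ for all $A,B\in\mathcal C_n$.
\end{lemma}

\begin{proof}
By Proposition \ref{known}(i), write $A=P_1+N_1$ and $B=P_2+N_2$ with $P_i\in\mathcal P_n$ and $N_i\in\mathcal N_n$. Put
\begin{gather*}
s=Q(P_1,N_2)+Q(P_2,N_1),\\
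u=\langle P_1,N_1\rangle+\langle P_2,N_2\rangle,\qquad
v=\langle P_1,P_2\rangle+\langle N_1,N_2\rangle.
\end{gather*}
Expanding gives $Q(A,B)=s+2u+2\sqrt2v$ and $Q(P_1+P_2,N_1+N_2)=s+2\sqrt2u+2v$. Hence
\[
Q(A,B)=\tfrac1{\sqrt2}\,Q(P_1+P_2,N_1+N_2)+\big(1-\tfrac1{\sqrt2}\big)s+\sqrt2\,v .
\]
The first two terms are nonnegative by Proposition \ref{known}(ii), and $v\geq0$. Finally, $\Phi(A)=Q(A,\sqrt2A^-)$.
\end{proof}

For angles close to $\pi$ we use a different description. We say that $H\in\mathcal S_n$ \emph{dominates} $Z\in\mathcal S_n$ if $H-Z$ and $H+Z$ are both copositive.

\begin{lemma}\label{dom}
Let $A,B\in\mathcal C_n$ have norm 1, and put $\delta=\|A+B\|$ and $Z=A^--B^-$. Then $\|Z\|\geq1-\delta$, and $Z$ is dominated by some $H\in\mathcal P_n\cap\mathcal N_n$ with $\|H\|\leq\delta$.
\end{lemma}

\begin{proof}
Let $D$ have entries $|a_{ij}+b_{ij}|$. The map $x\mapsto\max(x,0)$ is 1-Lipschitz, so the entries of $A+Z=A^+-B^-$ and of $B-Z=B^+-A^-$ are bounded in absolute value by those of $D$. This gives $\|A+Z\|\leq\delta$, and hence $\|Z\|\geq1-\delta$. It also gives $D-Z\geq A$ and $D+Z\geq B$, so $D$ dominates $Z$.

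Choose $H$ of least norm in the closed set of matrices dominating $Z$. Replacing the negative entries of $H$ by zero adds an element of $\mathcal N_n$. Replacing its negative eigenvalues by zero adds an element of $\mathcal P_n$. Both operations preserve domination, and both decrease the norm unless they leave $H$ unchanged. Thus $H\in\mathcal P_n\cap\mathcal N_n$.
\end{proof}

For $H\in\mathcal P_n\cap\mathcal N_n$, the seminorm $|x|_H=\sqrt{x^THx}$ satisfies $|x|_H\leq|y|_H$ whenever $0\leq x\leq y$.

\begin{lemma}\label{bil}
If $H\in\mathcal P_n\cap\mathcal N_n$ dominates $Z$, then $|x^TZy|\leq3|x|_H|y|_H$ for all $x,y\geq0$.
\end{lemma}

\begin{proof}
Since $H+Z$ is copositive, $x^T(H-Z)x\leq2|x|_H^2$, and likewise for $y$. Testing $H-Z$ on $tx+y/t$ with $t>0$, we obtain
\[
2x^TZy\leq2|x|_H|y|_H+2t^2|x|_H^2+2t^{-2}|y|_H^2 .
\]
Take the infimum over $t$, and then apply the same argument to $-Z$.
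\end{proof}

\section{The cases with maximal angle $3\pi/4$}

\begin{theorem}\label{exact}
Let $a\geq b\geq0$ and $a\geq1$. If $a\leq3$ and $b\leq2$, then $\theta_n(a,b)=3\pi/4$ for all $n\geq2$. Otherwise $\theta_n(a,b)>3\pi/4$ for all $n\geq5$.
\end{theorem}

The quantity $\theta_n(a,b)$ is nondecreasing in $n$, $a$ and $b$. The pair
$\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$,
$\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$
of \cite{HiSe} gives $\theta_2(1,0)\geq3\pi/4$. It therefore suffices to treat the cases $(3,2)$, $(4,0)$ and $(3,3)$.

\subsection{Case $(3,2)$}

Here the connected components of $G(A)$ have at most four vertices, and those of $G(B)$ have at most three. The following proposition covers this case and places no bound on the number of components.

\begin{proposition}\label{comp}
Let $A,B\in\mathcal C_n$ be nonzero, and suppose that all components of $G(A)$ and $G(B)$ have at most four vertices. Suppose also that no four-vertex component of $G(A)$ shares exactly three vertices with a four-vertex component of $G(B)$. Then the angle between $A$ and $B$ is at most $3\pi/4$.
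\end{proposition}

\begin{proof}
For real $p$ and $r$, define
\[
\psi(p,r)=\inf\{f(x,y):x\geq p,\ y\geq r\},\qquad e(p,r)=\psi(p,r)-\varphi(p)-\varphi(r).
\]
We first show that
\begin{equation}\label{e}
e(p,r)\geq-2\sqrt2\,|pr| .
\end{equation}
Let $x\geq p$ and $y\geq r$. If $xy\geq0$, then $f(x,y)\geq\varphi(x)+\varphi(y)\geq\varphi(p)+\varphi(r)$. Otherwise we may suppose $x<0<y$, so that $|x|\leq|p|$ and
\[
f(x,y)=(y-\sqrt2|x|)^2-x^2\geq(y-\sqrt2|x|)^2+\varphi(p).
\]
If $r\leq\sqrt2|p|$, then $\varphi(r)-2\sqrt2|pr|\leq0$. If $r>\sqrt2|p|$, then $(y-\sqrt2|x|)^2\geq(r-\sqrt2|p|)^2\geq\varphi(r)-2\sqrt2|pr|$. This proves \eqref{e}.

If $p,r\geq0$, the infimum is attained at $(p,r)$, so $e(p,r)=2\sqrt2pr$. If $p<0$, the point $(p,\sqrt2|p|)$ and \eqref{e} give $e(p,0)=0$. By symmetry, $e(p,r)=0$ whenever $pr=0$.

Let $K$ and $L$ range over the vertex sets of the components of $G(A)$ and $G(B)$ respectively, isolated vertices included. By Proposition \ref{known}(i), there are positive semidefinite matrices $P_K\leq A[K]$ and $R_L\leq B[L]$. Extend them by zeros, and put $P=\sum_KP_K$ and $R=\sum_LR_L$. Entries between different components are nonnegative, so $P\leq A$ and $R\leq B$. Therefore
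\begin{equation}\label{split}
Q(A,B)\geq\sum_{i,j}\psi(p_{ij},r_{ij})=\sum_K\Phi(P_K)+\sum_L\Phi(R_L)+\sum_{K,L}E(K,L),
\end{equation}
where $E(K,L)=\sum_{i,j\in K\cap L}e(p_{ij},r_{ij})$.

All terms $\Phi(P_K)$ and $\Phi(R_L)$ are nonnegative by Lemma \ref{four}. Clearly $E(K,L)\geq0$ if $|K\cap L|\leq1$. If $K\cap L=\{i,j\}$, then
\[
E(K,L)\geq2\sqrt2\,\big(p_{ii}r_{ii}+p_{jj}r_{jj}-2|p_{ij}r_{ij}|\big)\geq0,
\]
because $p_{ij}^2\leq p_{ii}p_{jj}$ and $r_{ij}^2\leq r_{ii}r_{jj}$.

It remains to consider the pairs with $|K\cap L|\geq3$. Each component belongs to at most one such pair, so in \eqref{split} we may group $E(K,L)$ with $\Phi(P_K)$ and $\Phi(R_L)$. Regard $P_K$ and $R_L$ as matrices indexed by $K\cup L$. Then
\[
\Phi(P_K)+\Phi(R_L)+E(K,L)=\inf\{Q(X,Y):X\geq P_K,\ Y\geq R_L\},
\]
where $X$ and $Y$ are symmetric. Such $X$ and $Y$ are copositive, and $|K\cup L|\leq4$ by hypothesis. By Lemma \ref{four} the infimum is nonnegative. Hence $Q(A,B)\geq0$. Applying this to $A/\|A\|$ and $B/\|B\|$ completes the proof.
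\end{proof}

\subsection{Case $(4,0)$}

\begin{proposition}
$\theta_5(4,0)>3\pi/4$.
\end{proposition}

\begin{proof}
Let $B$ be the adjacency matrix of the path $1,2,3,4,5$. The vectors $u=(1,-\sqrt3,2,-\sqrt3,1)^T$ and $v=(1,-1,0,1,-1)^T$ satisfy $Bu=-\sqrt3u$ and $Bv=-v$. For $P=\frac{\sqrt3}{12}uu^T+\frac14vv^T$ we get $\langle P,B\rangle=-4$, $\|P\|^2=4$ and $\|B\|^2=8$. So $P$ and $B$ make the angle $3\pi/4$.

The negative entries of $P$ above the diagonal are the four entries $p_{i,i+1}=-1/2$ and $p_{15}=(\sqrt3-3)/12$. Replace $p_{15}$ and $p_{51}$ by zero. The resulting matrix is copositive and has four negative entries above the diagonal. Its inner product with $B$ is still $-4$, and its norm is smaller than $\|P\|$.
\end{proof}

\subsection{Case $(3,3)$}

\begin{proposition}
$\theta_5(3,3)>3\pi/4$.
\end{proposition}

\begin{proof}
Take
\[
A=\left[\begin{array}{ccccc}
324&0&108&0&-342\\
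0&1&-6&342\sqrt2&19\\
108&-6&36&114\sqrt2&-114\\
0&342\sqrt2&114\sqrt2&0&0\\
-342&19&-114&0&361
\end{array}\right].
\]
This matrix is copositive, since $A\geq ww^T$ for $w=(18,-1,6,0,-19)^T$. Let $B$ be obtained from $A$ by applying the permutation $(1\,2)(4\,5)$ to rows and columns. Both matrices have three negative entries above the diagonal. Using $342^2+114^2=129960$, we find
\[
\|A\|^2=\|B\|^2=1040476,\qquad\langle A,B\rangle=-648-519840\sqrt2 .
\]
Thus $Q(A,B)=1592-1296\sqrt2<0$.
\end{proof}

Here $G(A)$ and $G(B)$ have the components $\{1,2,3,5\}$ and $\{1,2,3,4\}$. The last two examples therefore show that neither hypothesis on the components in Proposition \ref{comp} can be removed.

\section{The maximal angle in the general case}

\begin{theorem}\label{rate}
There is an absolute constant $C$ with the following property. Let $0\leq b\leq a\leq n(n-1)/2$ with $a\geq1$, and put $\mu=\min\{a^{1/7},n^{1/4}\}$. Then
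\[
\frac1{20}\Big(\mu+b^{1/4}\Big)^{-1/2}\ \leq\ \pi-\theta_n(a,b)\ \leq\ C\Big(\mu+\frac{b^{1/4}}{\log(b+2)}\Big)^{-1/2}.
\]
\end{theorem}

In particular, $\pi-\theta_n(a,b)$ has the order $\mu^{-1/2}$ throughout the range $0\leq b\leq\min\{a^{4/7},n\}$. We prove the two inequalities in turn, and then apply them to antipodal pairs.

\subsection{The lower bound}

Let $H\in\mathcal P_n\cap\mathcal N_n$ dominate $Z$, and write $N=Z^+$ and $M=Z^-$. For $W\in\mathcal S_n$ and an index set $V$, put
\[
F_V(W)=\Tr\big(W[V]\,H[V]\,W[V]\big).
\]
This is the sum over $i\in V$ of $|y|_H^2$, where $y$ is the $i$th column of $W$ restricted to $V$. The next lemma takes the place of a spectral argument.

\begin{lemma}\label{cubic}
If $H=H'+H''$ with $H',H''\in\mathcal N_n$, then for every $V$,
\[
F_V(N)\leq2\Tr\big(N[V]\,H''[V]\,N[V]\big)+10F_V(H')+10F_V(M).
\]
\end{lemma}

\begin{proof}
The hypotheses pass to principal submatrices, so we may take $V=\{1,\dots,n\}$ and omit it. Apply Lemma \ref{bil} to the $k$th columns of $H'$ and $N$, and sum over $k$. By the Cauchy--Schwarz inequality,
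\[
\Tr(H'ZN)\leq3\sqrt{F(H')F(N)} .
\]
Since $H'\leq H$, $M\geq0$, $N\geq0$ and $H\in\mathcal P_n$, we also have
\[
\Tr(H'MN)\leq\Tr(NHM)\leq\sqrt{F(M)F(N)} .
\]
As $Z+M=N$, the two left-hand sides add up to $\Tr(NH'N)$. Hence
\begin{align*}
F(N)&\leq\Tr(NH''N)+\big(3\sqrt{F(H')}+\sqrt{F(M)}\big)\sqrt{F(N)}\\
&\leq\Tr(NH''N)+5F(H')+5F(M)+\tfrac12F(N).\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{main}
Let $a\geq1$. Suppose that $Z\in\mathcal S_n$ has zero diagonal, and has at most $a$ positive and at most $b$ negative entries above the diagonal. If $H\in\mathcal P_n\cap\mathcal N_n$ dominates $Z$, then
\[
\|Z\|^2\leq350\,(\mu+b^{1/4})\,\|H\|^2,\qquad\text{where }\mu=\min\{a^{1/7},n^{1/4}\}.
\]
\end{proposition}

\begin{proof}
If $H=0$ then $Z=0$, so we may assume $\|H\|=1$. Let $r_i$ be the Euclidean norm of the $i$th row of $H$, and let $d_i$ be the number of nonzero entries in the $i$th row of $N$. Define
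\[
\lambda_i=\Big(r_i^2+\frac{d_i}{2a}+\frac1n\Big)^{1/2},\qquad V_\tau=\{i:\lambda_i\leq\tau\}.
\]
Then $h_{ii}\leq r_i\leq\lambda_i$, $\sum_ir_i^2=1$ and $\sum_i\lambda_i^2\leq3$. We write $F_\tau$ for $F_{V_\tau}$, and put
\[
T(W)=\int_0^\infty F_\tau(W)\,\frac{d\tau}{\tau^2}.
\]
The integral is finite, because $V_\tau$ is empty for $\tau<n^{-1/2}$.

Let $W$ be $N$ or $M$, and let $y$ be obtained from the $i$th column of $W$ by setting some coordinates to zero. Lemma \ref{bil}, applied to the coordinate vector $e_i$ and to $y$, gives
\begin{equation}\label{star}
|y|^2=|e_i^TZy|\leq3\sqrt{r_i}\,|y|_H .
\end{equation}

\medskip\noindent\emph{Step 1: $\|W\|^4\leq108\,T(W)$ for $W=N$ and $W=M$.}
Let $y_i$ be the $i$th column of $W$ restricted to $V_{\lambda_i}$. By the symmetry of $W$, we have $\|W\|^2\leq2\sum_i|y_i|^2$. By the monotonicity of $|\cdot|_H$, we have $F_\tau(W)\geq\sum_{i\in V_\tau}|y_i|_H^2$, and so $T(W)\geq\sum_i|y_i|_H^2/\lambda_i$. Now \eqref{star} yields
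\[
\|W\|^2\leq6\sum_i\sqrt{\lambda_i}\,|y_i|_H
\leq6\Big(\sum_i\lambda_i^2\Big)^{1/2}\Big(\sum_i\frac{|y_i|_H^2}{\lambda_i}\Big)^{1/2}
\leq6\sqrt{3\,T(W)} .
\]

\medskip\noindent\emph{Step 2: $T(M)\leq9\sqrt{2b}$.}
Let $i\in V_\tau$, let $y$ be the $i$th column of $M$ restricted to $V_\tau$, and let $S$ be the support of $y$. By \eqref{star},
\[
|y|_H^2\leq|y|^2\,\|H[S]\|\leq3\sqrt{r_i}\,|y|_H\Big(\sum_{j\in S}r_j^2\Big)^{1/2},
\]
so $|y|_H^2\leq9r_i\sum_{j\in S}r_j^2$. Summing over $i$ and integrating, we obtain
\[
T(M)\leq9\sum_{(i,j):\,M_{ij}>0}\frac{r_ir_j^2}{\max\{\lambda_i,\lambda_j\}}
\leq9\sum_{(i,j):\,M_{ij}>0}r_ir_j\leq9\sqrt{2b}.
\]
The last inequality holds because there are at most $2b$ terms and $\sum_{i,j}r_i^2r_j^2=1$.

\medskip\noindent\emph{Step 3: $T(N)\leq10\,T(M)+28\min\{\sqrt n,\sqrt\beta\}$, where $\beta=\sqrt a\,\|N\|$.}
We may assume $N\neq0$. Fix $\tau$, put $V=V_\tau$, and apply Lemma \ref{cubic} in two ways. First take $H'=H$. Since $\Tr H[V]^3\leq1$, we get $F_\tau(N)\leq10+10F_\tau(M)$.

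Next let $H'$ keep the entries of $H$ that are at least $1/\beta$, and let $H''$ keep the others. For $i\in V$ we have $d_i\leq2a\tau^2$. Hence
\[
\Tr\big(N[V]H''[V]N[V]\big)\leq\frac1\beta\sum_{i\in V}\Big(\sum_jN_{ij}\Big)^2
\leq\frac{2a\tau^2\|N\|^2}{\beta}=2\beta\tau^2 .
\]
For $i\in V$, the $i$th row sum of $H'$ is at most $\beta r_i^2\leq\beta\tau^2$. The symmetric nonnegative matrix $H'[V]$ therefore has spectral norm at most $\beta\tau^2$, and
\[
F_\tau(H')=\langle H'[V]^2,H[V]\rangle\leq\beta\tau^2\,\|H'[V]\|\,\|H[V]\|\leq\beta\tau^2 .
\]
The two applications together give
\[
F_\tau(N)\leq10F_\tau(M)+14\min\{1,\beta\tau^2\}.
\]
Integrate over $\tau\geq n^{-1/2}$. The claim follows, since
\[
\int_{n^{-1/2}}^\infty\tau^{-2}\,d\tau=\sqrt n
\qquad\text{and}\qquad
\int_0^\infty\min\{\tau^{-2},\beta\}\,d\tau=2\sqrt\beta .
\]

\medskip\noindent\emph{Conclusion.}
Steps 1 and 2 give $\|M\|^2\leq38\,b^{1/4}$. The three steps give
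\[
\|N\|^4\leq28000\,\max\Big\{\sqrt b,\ \min\{\sqrt n,\ a^{1/4}\|N\|^{1/2}\}\Big\}.
\]
If the maximum is $\sqrt b$, then $\|N\|^2\leq168\,b^{1/4}$. Otherwise $\|N\|^2\leq168\,n^{1/4}$ and $\|N\|^2\leq28000^{4/7}a^{1/7}\leq350\,a^{1/7}$, so that $\|N\|^2\leq350\mu$. In both cases $\|Z\|^2=\|N\|^2+\|M\|^2\leq350(\mu+b^{1/4})$.
\end{proof}

Now let the unit matrices $A$ and $B$ attain $\theta=\theta_n(a,b)$. Then $\delta=\|A+B\|=2\cos(\theta/2)\leq\pi-\theta$. The matrices $Z$ and $H$ of Lemma \ref{dom} satisfy the hypotheses of Proposition \ref{main}. Therefore
\[
1-\delta\leq\delta\sqrt{350(\mu+b^{1/4})}.
\]
Since $\mu\geq1$ and $1+\sqrt{350}<20$, this proves the first inequality of Theorem \ref{rate}.

\subsection{The upper bound}

The second inequality of Theorem \ref{rate} follows by taking the better of the next two bounds. In both, $n$, $a$ and $b$ are as in the theorem, and matrices of smaller order are extended by zeros. The first uses the construction of \cite{GoSh}.

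\begin{proposition}
$\pi-\theta_n(a,0)\leq2\pi\mu^{-1/2}$.
\end{proposition}

\begin{proof}
We may assume $\mu\geq4$. Choose a power $q$ of 2 with $\mu/4<q\leq\mu/2$. The graph of Proposition \ref{known}(iii) has at most $2q^4\leq n$ vertices and at most $2q^7\leq a$ edges. Let $B$ be its adjacency matrix and $P$ the corresponding positive semidefinite matrix. Their angle $\theta$ is obtuse, and $\sin\theta=\sqrt{2q}/(q+1)\leq\sqrt{8/\mu}$. Thus $\pi-\theta\leq\frac\pi2\sqrt{8/\mu}$.

Set to zero the negative entries of $P$ that do not lie on edges. This preserves copositivity and the inner product with $B$, and it does not increase the norm. So the angle does not decrease, and at most $a$ negative entries remain above the diagonal.
\end{proof}

The second construction is random. The net argument and the decomposition into blocks are standard in compressed sensing, see \cite{CaRoTa,Ve}.

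\begin{proposition}
If $b\geq1$, then $\pi-\theta_n(b,b)\leq C'b^{-1/8}\sqrt{\log(b+2)}$, where $C'$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $m$ be the largest integer with $m(m-1)/2\leq b$. Then $2\leq m\leq n$ and $\sqrt b\leq m\leq b+1$. Put $k=\lceil\sqrt m\rceil$ and $t=\sqrt{12k\log(9m)}$. Let $Z\in\mathcal S_m$ have zero diagonal and independent uniform signs above it.

For unit vectors $u$ and $v$ we have $u^TZv=\sum_{i<j}z_{ij}(u_iv_j+u_jv_i)$, and the squares of the coefficients add up to at most 2. By Hoeffding's inequality, $|u^TZv|>t$ has probability at most $2e^{-t^2/4}=2(9m)^{-3k}$. The unit sphere of each $k$-dimensional coordinate subspace has a $\frac14$-net with at most $9^k$ points. These nets contain at most $(9m)^k$ points in all. Hence we can fix $Z$ so that $|u^TZv|\leq t$ for all pairs of net points. The spectral norm $\sigma$ of any $k\times k$ submatrix of $Z$ then satisfies $\sigma\leq t+\sigma/2$, that is, $\sigma\leq2t$.

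Given $x\geq0$, write $x=x^{(1)}+x^{(2)}+\cdots$, where $x^{(1)}$ keeps the $k$ largest coordinates, $x^{(2)}$ the next $k$, and so on. Let $\mathbf 1$ be the all-ones vector. Then $|x^{(j+1)}|\leq\mathbf 1^Tx^{(j)}/\sqrt k$, and so
\[
|x^TZx|\leq2t\Big(\sum_j|x^{(j)}|\Big)^2
\leq2t\Big(|x|+\frac{\mathbf 1^Tx}{\sqrt k}\Big)^2\leq x^THx,
\qquad H=4t\Big(I+\frac{\mathbf 1\mathbf 1^T}{k}\Big).
\]
Thus $H-Z$ and $H+Z$ are copositive. They are nonzero, and each has at most $b$ entries above the diagonal. Moreover $\|H\|\leq8t\sqrt m$ and $\|Z\|\geq m/\sqrt2$.

If $\|H\|<\|Z\|$, the angle between $H\pm Z$ and $\pm Z$ is at most $\arcsin(\|H\|/\|Z\|)$. Hence $\pi-\theta_n(b,b)\leq\pi\|H\|/\|Z\|$, and this is trivially true if $\|H\|\geq\|Z\|$. Finally, $\|H\|/\|Z\|\leq8\sqrt2\,t/\sqrt m=O(m^{-1/4}\sqrt{\log(9m)})$.
\end{proof}

\subsection{Antipodal pairs}

\begin{corollary}\label{anti}
The maximal angle between $\mathcal C_n$ and $\mathcal N_n$ is $\pi-\Theta(n^{-1/8})$. There is an absolute constant $c>0$ such that, for all sufficiently large $n$, both matrices of every antipodal pair of $\mathcal C_n$ have at least $cn^2/\log^4n$ negative entries.
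\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{rate} with $a=n(n-1)/2$ and $b=0$. With $a=b=n(n-1)/2$, the theorem gives $\pi-\theta_n=O(n^{-1/4}\sqrt{\log n})$. Suppose that the matrices of an antipodal pair have exactly $a$ and $b$ negative entries above the diagonal, with $a\geq b$. Then $a\geq1$ and $\theta_n(a,b)=\theta_n$. The lower bound of the theorem gives $n^{1/4}+b^{1/4}=\Omega(\sqrt n/\log n)$, and the second assertion follows.
\end{proof}

In particular $\theta_n>\gamma_n$ for all large $n$. Thus the equality asked about in \cite{GoSh} fails, and it still fails when $\mathcal P_n$ is enlarged to $\mathcal C_n$ in the definition of $\gamma_n$.

\section{Concluding remark}

The bound $3\pi/4$ of \cite{Go} holds in all orders up to the case $(3,2)$ and in no other case. The description of antipodal pairs in \cite{Go} fails in large orders, where neither matrix can be nonnegative.

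We have not closed the gap of order $\sqrt{\log b}$ in Theorem \ref{rate} when $b$ is much larger than $\min\{a^{4/7},n\}$. We expect the upper bound to give the correct order. This would replace $cn^2/\log^4n$ by $cn^2$ in Corollary \ref{anti}. We also do not know the smallest order in which no antipodal pair contains a nonnegative matrix.

\end{document}
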